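# How Much Certified Robustness Survives a Random $\ell_\infty$-dist Net?

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\ell_\infty$-dist net is 1-Lipschitz, so distance lost between two inputs in one layer is never recovered. We determine how fast this loss occurs under the Gaussian initialization and mean-shift normalization of Zhang et al. (2021). At width $W$ and depth $L=W^\gamma$ with $0<\gamma<1$, all pairs in a fixed batch end up at distance $(1-\gamma+o(1))\sqrt{2\log W}/L$, whatever their initial distances. Half of this is the best radius that any head can certify. We also find the limiting law of a neuron's response to a change of input. It is the absolute value of a sum of two logistic variables when $L\ll W$, and it is exponential when $L\gg W$. The $1/L$ rate persists however large the depth is, and only the constant is halved. Finally, for two inputs, identity-map initialization has a sharp threshold at diagonal weight $-\sqrt{2\log(WL)}$.

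## 1 Introduction

One way to defend against small $\ell_\infty$ perturbations is to use a network that cannot amplify them. Zhang et al. (2021) build such networks from neurons $\|\mathbf x-\mathbf w\|_\infty+b$ and read a robustness certificate off the output margin.

For the certificate to be useful, the network must also keep different inputs apart. A conventional network can compensate for a shrinking signal by scaling up its weights, but an $\ell_\infty$-dist net cannot. Zhang et al. observed that deeper models train worse from Gaussian weights, and they repaired this by setting each diagonal weight to $-10$. We ask: **how much certifiable radius is left after $L$ random layers, and how large must the diagonal be to preserve it?**

The usual theory of random networks does not apply. It tracks covariances using the central limit theorem, whereas an $\ell_\infty$-dist neuron is governed by the extremes of its weights. We show that a different statistic evolves by a Riccati equation, and we control the errors at finite width.

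Our contributions are as follows.

- We bound the certifiable radius at every width and depth, and find its exact asymptotics for $L=W^\gamma$ (Section 4.1).
- We identify the law of a neuron's response on both sides of $L\asymp W$ (Section 4.2).
- We locate the threshold for identity-map initialization (Section 5).

All results concern a fixed batch at initialization. We do not analyze training.

## 2 Related Work

**$\ell_\infty$-dist Nets.** Zhang et al. (2021) proved universal approximation and a generalization bound, and studied initialization experimentally. Zhang et al. (2022a) showed that two layers implement the nearest-neighbor classifier. Zhang et al. (2022b) studied Boolean functions and order statistics. To our knowledge, no rate or limit law for signal propagation in these networks was known.

**Random Conventional Networks.** Following two inputs through random layers is the approach of Poole et al. (2016) and Schoenholz et al. (2017). Yang et al. (2019) treat batch normalization, and Favaro et al. (2020) treat stable weights. The role of $L/W$ appears in Hanin and Nica (2020) and Li et al. (2021). In unnormalized ReLU networks, angles decay like $1/L$ at infinite width (Hayou et al., 2019), while the finite-width analysis of Jakub and Nica (2024) predicts exponential decay. We show that $\ell_\infty$-dist nets have no such change of rate.

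**Random Max-plus Recursions.** The closest probabilistic model is $x_k'=\max_j(x_j+\xi_{jk})$. Brunet and Derrida (2004) solved it for Gumbel noise, and Comets et al. (2013) studied it further. That model has neither absolute values nor centering across inputs. Abrams et al. (2002) study the scalar iteration $x\mapsto|x-w|$. We also use a familiar identity from discrete choice theory: the gradient of an expected maximum is the vector of choice probabilities (McFadden, 1981).

## 3 Random $\ell_\infty$-dist Nets and their Robustness Guarantee

### 3.1 Preliminaries

Fix a batch $\mathcal X\subset\mathbb R^d$ of $n\ge2$ distinct points.

**Definition 3.1** (Random $\ell_\infty$-dist Net). Let $\mathbf z^{(0)}(\mathbf x)=\mathbf x$. For $1\le l\le L$ and $1\le k\le W$, set
$$z_k^{(l)}(\mathbf x)=\|\mathbf z^{(l-1)}(\mathbf x)-\mathbf w^{(l,k)}\|_\infty+b^{(l,k)}.$$
The weights are independent standard Gaussians. The bias is chosen so that $z_k^{(l)}$ has mean zero over $\mathcal X$, which is the mean-shift normalization of Zhang et al. (2021).

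For distinct $\mathbf x,\mathbf x'\in\mathcal X$, write $\mathbf D^{(l)}=\mathbf z^{(l)}(\mathbf x)-\mathbf z^{(l)}(\mathbf x')$. Let $\rho_l$ be the $\ell_\infty$-diameter of $\mathbf z^{(l)}(\mathcal X)$. Each layer is 1-Lipschitz, so $\|\mathbf D^{(l)}\|_\infty$ and $\rho_l$ are non-increasing in $l$.

### 3.2 A Robustness Fact about Frozen Features

Label the batch with at least two classes, and put an arbitrary head on top of $\mathbf z^{(L)}$. Both certificates of Zhang et al. (2021), the margin and interval propagation through an MLP head, certify radius $\epsilon$ by showing that the head is correct on the $\epsilon$-ball around $\mathbf z^{(L)}(\mathbf x)$. Let $CR_L$ be the supremum, over all heads, of the radii at which the whole batch can be certified in this way.

**Fact 3.2.** $CR_L=\frac12\min\|\mathbf D^{(L)}\|_\infty$, *where the minimum is over pairs with different labels.*

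*Proof.* Balls with different labels must be disjoint. The nearest-neighbor head attains the bound. ∎

## 4 Theoretical Properties of Random $\ell_\infty$-dist Nets

Full proofs are in Appendix A.

### 4.1 The Certifiable Radius

**Theorem 4.1.** *There is a constant $C=C(n,\rho_0)$ such that for all $W\ge2$ and $L\ge1$, with probability at least $1-\delta$,*
$$2\,CR_L\le\rho_L\le C\,\frac{\log(W/\delta)+\log^2L}{L\sqrt{\log W}}.$$

For the sharp results we assume
$$W\to\infty,\qquad L\ge\exp\big((\log W)^{3/4}\big).\tag{1}$$
This includes $L\ge W^\gamma$ for any fixed $\gamma>0$, and puts no upper bound on $L$.

**Theorem 4.2.** *Assume (1) and $\log L/\log W\to\gamma\in[0,1]$. For every pair in the batch,*
$$\frac{L}{\sqrt{2\log W}}\,\|\mathbf D^{(L)}\|_\infty\to1-\gamma\quad\text{in probability}.$$
*Consequently $L\cdot CR_L/\sqrt{2\log W}\to(1-\gamma)/2$ in probability.*

For $\gamma<1$ the batch therefore becomes asymptotically equilateral. Two images that differ in one pixel end up as far apart as two unrelated images.

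### 4.2 The Law of a Neuron

A standard logistic variable has distribution function $1/(1+e^{-s})$.

**Theorem 4.3.** *Assume (1), and let $U_k=\frac12L\sqrt{2\log W}\,|D^{(L)}_k|$. Then*
$$\tfrac14-o(1)\le\mathbb EU_1\le2+o(1).$$

*(a) If $L/W\to0$, then $\mathbb EU_1\to2$. The empirical distribution of $U_1,\dots,U_W$ converges weakly, in probability, to the law of $|\xi_1+\xi_2|$, where $\xi_1,\xi_2$ are independent standard logistic variables.*

*(b) If $L/W\to\infty$, then $\mathbb EU_1\to1$, and $U_1$ converges in law to a standard exponential variable. The empirical variance of $U_1,\dots,U_W$ tends to zero in mean.*

In (a), the neurons differ but their histogram is deterministic. In (b), almost all neurons respond with nearly the same magnitude, and that magnitude is random.

We sketch the proof. Let $\kappa=\mathbb E\max_{j\le W}|w_j|\sim\sqrt{2\log W}$, and define
$$\psi_l(t)=\frac1W\sum_k\big(\kappa|D_k^{(l)}|-t\big)_+,\qquad t\ge0.$$
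A new neuron usually selects the same coordinate for both inputs, and so copies an old difference up to sign. Distance is lost when the two selections disagree. Expanding in this event gives, separately for each $t$,
$$\partial_l\psi=-\tfrac12t\psi-\tfrac14\psi^2.\tag{2}$$
The solution started from infinity is
$$\psi^*_l(t)=\frac{2t}{e^{tl/2}-1},\qquad \psi^*_l(0)=\frac4l,$$
and it determines the law in (a). Over about $W$ layers, repeated copying equalizes the magnitudes. The expectation of (2) then becomes linear in the law of one neuron, which gives (b).

For Theorem 4.2, roughly $We^{-tL/2}$ neurons exceed level $t$. Such a group dies out through random copying once its size falls below about $L$.

## 5 Identity-map Initialization

Now replace the diagonal weights $w_k^{(l,k)}$ by $-c$ in every layer $l\ge2$, where $c\ge2\rho_0$.

**Theorem 5.1.** *Fix $\epsilon\in(0,1)$ and let $W\to\infty$.*

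*(a) If $c\ge(1+\epsilon)\sqrt{2\log(WL)}$, then with probability tending to one, $\mathbf z^{(L)}$ preserves every distance in the batch exactly.*

*(b) If $n=2$, $L/\log W\to\infty$ and $c\le(1-\epsilon)\sqrt{2\log(WL)}$, then $CR_L\to0$ in probability.*

For $W=5120$ and $L=6$, the threshold formula evaluates to about $4.5$, well below the value $10$ used by Zhang et al. (2021).

## 6 Conclusion

A Gaussian $\ell_\infty$-dist net forgets the distances between its inputs and loses signal at rate $1/L$, with explicit constants and limit laws. A diagonal of order $\sqrt{\log(WL)}$ prevents the loss. We have not identified the law at $L\asymp W$, the sharp behavior at depths below (1), or the threshold for batches of more than two points.

## A Proof of Theorems

Constants may depend on the batch and on parameters declared fixed. "W.h.p." means with probability tending to one. Let $\mathcal F_l$ be generated by the first $l$ layers. Given $\mathcal F_l$, the neurons of layer $l+1$ in Definition 3.1 are i.i.d.

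Let $R_k^{(l)}=\max_{\mathcal X}z_k^{(l)}-\min_{\mathcal X}z_k^{(l)}$. Centering gives $|z_k^{(l)}|\le(1-1/n)R_k^{(l)}$ on the batch for $l\ge1$.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$ and $F=2\Phi-1$. The variable $Y=\max_{j\le W}|w_j|$ has density $2W\phi F^{W-1}$ on $(0,\infty)$ and mean $\kappa\ge1$. We use two standard facts.

- **(G1)** For every real $a$, $|w_1-a|$ stochastically dominates $|w_1|$.
- **(G2)** $\mathbb Ee^{s(Y-\kappa)}\le e^{s^2/2}$ for all real $s$. This is Gaussian concentration (Boucheron et al., 2013, Theorem 5.5).

Define $q(s)=\mathbb P(w_1-s>\max_{j\ge2}|w_j|)=\int_0^\infty\phi(y+s)F(y)^{W-1}dy$. Then $2Wq(s)=\mathbb Ee^{-sY-s^2/2}$, so Jensen's inequality and (G2) give
$$e^{-\kappa s-s^2/2}\le2Wq(s)\le e^{-\kappa s}\qquad(s\in\mathbb R).\tag{3}$$

### A.1 Proof of Theorem 4.1

Condition on $\mathcal F_l$ with $l\ge1$. Put $\mathbf a=\mathbf z^{(l)}(\mathbf x)$, $\mathbf a'=\mathbf z^{(l)}(\mathbf x')$ and $\mathbf D=\mathbf a-\mathbf a'$. Let $D'$ be the difference at a new neuron with weights $\mathbf w$.

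Introduce $2W$ signed indices $i=(j,\sigma)$, with $a_i=\sigma a_j$, $a_i'=\sigma a_j'$, $D_i=\sigma D_j$ and $g_i=-\sigma w_j$. For $\mathbf v\in\mathbb R^{2W}$, let $M(\mathbf v)=\max_i(v_i+g_i)$, and let $\pi_i(\mathbf v)$ be the probability that $i$ attains this maximum. Then $D'=M(\mathbf a)-M(\mathbf a')$.

**Lemma A.1.** *For $t\ge0$ and $h_i=(D_i-t)_+$,*
$$\mathbb P(|D'|>t\mid\mathcal F_l)\le\frac1W\sum_{j:|D_j|>t}e^{\kappa(|D_j|/2-t)}\cosh\frac{\kappa(a_j+a_j')}2,\tag{4}$$
$$\mathbb E[(|D'|-t)_+\mid\mathcal F_l]=\sum_ih_i\int_0^1\big[\pi_i(\mathbf a'+\theta\mathbf h)+\pi_i(-\mathbf a+(1-\theta)\mathbf h)\big]d\theta.\tag{5}$$

*Proof.* Suppose $D'>t$ and $i=(j,\sigma)$ attains $M(\mathbf a)$. Then $D_i>t$ and $a_i+g_i-t>\max_{k\ne j}|a_k'-w_k|$. By (G1), the second event has probability at most $q(t-a_i)$. Exchanging the inputs gives the bound $q(t+a_i')$ for the contribution of the same $j$ to $D'<-t$. Summing and applying (3) proves (4).

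Next, $(D'-t)_+=M(\mathbf a'+\mathbf h)-M(\mathbf a')$. Replacing $\mathbf w$ by $-\mathbf w$ shows that $(-D'-t)_+$ has the law of $M(-\mathbf a+\mathbf h)-M(-\mathbf a)$. Differentiating along these two segments and taking expectations gives (5). ∎

**Lemma A.2.** *For $l\ge1$ and $t>0$,*
$$\mathbb P(R_1^{(l)}>t)\le\exp\Big(C(\kappa+\log l)\log(e\kappa l)-\frac{\kappa lt}{2n}\Big).$$

*Proof.* Let $p_l(t)$ be the maximum of $\mathbb P(|D_1^{(l)}|>t)$ over pairs, so that $\mathbb P(R_1^{(l)}>t)\le n^2p_l(t)$. Put $\lambda=1+1/(2n)$. A summand in (4) is at most $e^{\kappa((1-1/n)R_j-t)}$. Splitting according to whether $R_j\le\lambda t$ gives
$$p_{l+1}(t)\le e^{-\kappa t/(2n)}p_l(t)+n^2e^{\kappa\rho_0}p_l(\lambda t).$$

Set $\tilde p_l(t)=e^{\kappa t(l-1)/(2n)}p_l(t)$ and $K=n^2e^{2\kappa\rho_0}$. Then $\tilde p_1\le1$, $\tilde p_l(t)=0$ for $t\ge\rho_0$, and
$$\tilde p_{l+1}(t)\le\tilde p_l(t)+K\tilde p_l(\lambda t).$$
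Induction on $m$ shows that $\tilde p_l(t)\le(lK)^m$ whenever $\lambda^mt\ge\rho_0$. If $t\ge1/(\kappa l)$, we can take $m=O(\log(e\kappa l))$. For smaller $t$ the lemma is trivial. ∎

Theorem 4.1 follows by a union bound over neurons, since $\kappa\asymp\sqrt{\log W}$ and $(\kappa+\log l)\log(e\kappa l)=O(\log W+\log^2l)$. ∎

### A.2 The Riccati Equation

From now on $W$ is sufficiently large.

**Lemma A.3.** *If $\|\mathbf v\|_\infty\le r\le1/\kappa$ and $i=(j,\sigma)$, then*
$$2W\pi_i(\mathbf v)=1+\kappa\Big(v_i-\frac1{2W-2}\sum_{k\ne j}(v_{k,+}+v_{k,-})\Big)+O(\kappa^2r^2).$$

*Proof.* We integrate over the winning value $y=v_i+g_i$. Beating the index $(j,-\sigma)$ requires $y\ge-r$, and is automatic for $y>r$. The range $y\le2r$ contributes at most $(3r)^W=O(r^2/W)$. The remaining range contributes $f(1)$, where
$$f(\theta)=\int_{2r}^\infty\phi(y-\theta v_i)\prod_{k\ne j}\big[\Phi(y-\theta v_{k,+})+\Phi(y-\theta v_{k,-})-1\big]dy.$$

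Extending the integrals for $f(0)$ and $f'(0)$ down to zero costs $O(r^2/W)$. They then give the stated constant and linear terms, because
$$\int_0^\infty\phi F^{W-1}=\frac1{2W},\qquad\int_0^\infty y\phi F^{W-1}=\frac\kappa{2W}=(2W-2)\int_0^\infty\phi^2F^{W-2}.$$
The last equality is integration by parts.

It remains to bound $f''$ on $[0,1]$. Put $u=y+r$. Each bracket lies in $[0,F(u)]$, and $\phi(y-b)\le e^{2ru}\phi(u)$ for $|b|\le r$. The product rule gives
$$|f''|\le Cr^2\sum_{m=0}^2\int_0^\infty e^{6ru}(1+u)^{2-m}W^m\phi(u)^{m+1}F(u)^{W-3}du.$$
Now use $\phi\le C(1+u)(1-F)$ and $(W(1-F))^mF^{W/4}\le C$. The right side is at most
$$\frac{Cr^2}{W}\,\mathbb E\big[e^{6rY'}(1+Y')^2\big],$$
where $Y'$ is the maximum of $\lfloor W/2\rfloor$ absolute Gaussians. By (G2) and $r\kappa\le1$, this is $O(\kappa^2r^2/W)$. ∎

We rescale by setting $\Delta_k^{(l)}=\kappa|D_k^{(l)}|$ and $\omega_l=\kappa\rho_l$. The numbers $H_k=(\Delta_k^{(l)}-t)_+$ have empirical mean $\psi_l(t)$. Let $V_l(t)$ be their empirical variance, and define
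$$Q_l(t)=\frac1{W(W-1)}\sum_{j\ne k}H_jH_k=\psi_l(t)^2-\frac{V_l(t)}{W-1}.$$

**Lemma A.4.** *Uniformly in $t\ge0$ and $l\ge1$,*
$$\mathbb E[\psi_{l+1}(t)\mid\mathcal F_l]=\psi_l(t)-\tfrac t2\psi_l(t)-\tfrac14Q_l(t)+O(\omega_l^3).\tag{6}$$
*If $\omega_l\le1$, the error is $O(\omega_l^2\psi_l(t))$.*

*Proof.* Suppose $\omega_l\le1$. Apply (5) at threshold $t/\kappa$, and use Lemma A.3 with $r=\rho_l$. The two arguments of $\pi_i$ sum to $\mathbf h-\mathbf D$. When $h_i>0$, the $i$-th coordinate of this vector is $-t/\kappa$. Also $D_{k,+}+D_{k,-}=0$. The left side of (6) therefore equals
$$\frac1W\sum_jH_j\Big(1-\frac t2-\frac1{4(W-1)}\sum_{k\ne j}H_k+O(\omega_l^2)\Big),$$
as required. If $\omega_l>1$, each of the other terms in (6) is at most $\omega_l^2$, since they all vanish for $t\ge\omega_l$. ∎

Let $T_t$ be the time-one map of (2). It is increasing and 1-Lipschitz on $[0,\infty)$, and
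$$\frac1{T_t^m(\psi)}=\frac{e^{tm/2}}\psi+\frac1{\psi_m^*(t)},\qquad T_t(\psi)=\psi-\tfrac t2\psi-\tfrac14\psi^2+O\big(\psi(t+\psi)^2\big).\tag{7}$$

Put $l_0=\lceil\log^{40}W\rceil$ and $l_1=\lceil\exp(\kappa^{4/3})\rceil$. Under (1), $L/l_1\to\infty$. Let $\mathcal G_l$ be the event $\omega_l\le\log^3(Wl)/l$. For $l\ge l_0$, this event implies $\omega_l\le l^{-0.9}$. Lemma A.2 and the bound $\omega_l\le\kappa\rho_0$ give
$$\mathbb P(\mathcal G_l^c)\le(Wl)^{-20},\qquad\mathbb E\omega_l^p\le2l^{-0.9p}\qquad(l\ge l_0,\ 1\le p\le4).\tag{8}$$

### A.3 Proof of Theorem 4.2

The expansion (6) is not accurate in the first layers, so we bound their effect separately.

**Lemma A.5.** *W.h.p., $\psi_{l_0}(0)\ge\exp(-C\kappa\log^2\kappa)$.*

*Proof.* Take $t=0$ in (5). When $h_i>0$, the $i$-th coordinates of the two arguments are negatives of each other. For either argument, $i=(j,\sigma)$ attains the maximum as soon as its value exceeds
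$$Z_j=\max\Big(\rho_0,\ \max_{k\ne j}(|w_k|+R_k^{(l)})\Big).$$
Adding the two probabilities and using (G1),
$$\mathbb E[|D'|\mid\mathcal F_l]\ge\sum_j|D_j|\,\mathbb P(|w_j|>Z_j\mid\mathcal F_l).$$

Let $r>0$, and let $b$ be the fraction of neurons with $R_k^{(l)}>r$. Call these neurons bad. The event $|w_j|>r+\max_{k\ne j}|w_k|$ has probability $2q(r)$. It implies $|w_j|>Z_j$ unless one of the following occurs.

- $|w_j|=Y\le\rho_0$. This has probability $F(\rho_0)^W/W$.
- $|w_j|=Y\le|w_k|+\rho_0$ for some bad $k\ne j$. By symmetry in $j$, this has probability at most $2q(-\rho_0)/(W-1)$ for each $k$.

Hence, by (3),
$$\mathbb E[\psi_{l+1}(0)\mid\mathcal F_l]\ge\big(e^{-\kappa r-r^2/2}-2be^{\kappa\rho_0}-F(\rho_0)^W\big)\psi_l(0).$$

At layer $l\le l_0$, choose $r=r_l=\min(\rho_0,C_1(\log\kappa)/l)$. For a large constant $C_1$, Lemma A.2 gives $\mathbb Eb\le e^{-2\kappa\log\kappa}$. So w.h.p. $b\le e^{-\kappa\log\kappa}$ at all these layers, and the factor above is at least $(1-1/l_0)e^{-2\kappa r_l}$. The product of these factors is $\exp(-O(\kappa\log^2\kappa))=W^{-o(1)}$.

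By Hoeffding's inequality, w.h.p. each $\psi_l(0)$ with $l\le l_0$ is within $W^{-1/3}$ of its conditional mean, so the accumulated sampling error is negligible. Finally, $\mathbb E\psi_1(0)/\kappa$ is a positive constant, because $\mathbf x\ne\mathbf x'$. ∎

**Lemma A.6.** *Fix $\epsilon>0$. If $m\ge l_1$ and $t\ge0$ satisfy $me^{tm/2}\le W^{1-\epsilon}$, then $\psi_m(t)/\psi_m^*(t)\to1$ in probability.*

*Proof.* Write $y_l=1/\psi_l(t)$. We have $t\le2(\log W)/l_1$ and $\psi_{l_0}(t)\ge\psi_{l_0}(0)-t$. So Lemma A.5 lets us assume $y_{l_0}\le\exp(C\kappa\log^2\kappa)$. Put $y_l^*=1/T_t^{l-l_0}(\psi_{l_0}(t))$. By (7),
$$y_l^*\le W^{o(1)}\,l\,e^{tm/2}\quad(l_0\le l\le m),\qquad y_m^*\psi_m^*(t)\to1.$$
The limit uses $(t+1/m)(y_{l_0}+l_0)\to0$.

On $\mathcal G_l$ with $\psi_l(t)>0$, Lemma A.4 lets us write
$$\psi_{l+1}(t)=T_t(\psi_l(t))(1+e_l)(1+\zeta_l),$$
where $1+\zeta_l$ is $\psi_{l+1}(t)$ divided by its conditional mean. Since $V_l(t)\le\omega_l\psi_l(t)$ and the new neurons are i.i.d.,
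$$|e_l|\le C(\omega_l^2+\omega_l/W),\qquad\mathbb E[\zeta_l^2\mid\mathcal F_l]\le2\omega_ly_l/W.$$
On the events $\mathcal G_l$, the sum of $|e_l|$ over $l_0\le l<m$ is $o(1)$.

Fix a small $\eta>0$. Stop the martingale $P_l=\prod_{l_0\le j<l}(1+\zeta_j)$ when $l=m$, when $\mathcal G_l$ fails, or when $|P_l-1|>\eta$. By (7), $1/T_t(1/y)$ is affine in $y$ with positive coefficients. Unrolling the recursion therefore gives $y_l=(1+O(\eta))y_l^*$ as long as neither failure has occurred. Consequently the stopped martingale has variance at most
$$C\sum_{l<m}\frac{\log^3(Wl)}{l}\cdot\frac{y_l^*}{W}\le W^{-\epsilon+o(1)}.$$
By Chebyshev's inequality and (8), w.h.p. neither failure occurs by time $m$. Let $\eta\to0$. ∎

*Proof of Theorem 4.2, lower bound.* Let $\gamma<1$, fix a small $\epsilon>0$, and take $t=2(1-\gamma-2\epsilon)(\log W)/L$. Lemma A.6 gives $\psi_L(t)>0$ w.h.p., so $\|\mathbf D^{(L)}\|_\infty>t/\kappa$. Now use $\kappa\sim\sqrt{2\log W}$ and let $\epsilon\to0$.

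*Upper bound.* Fix a small $\epsilon>0$, and put
$$t=\frac{2(1-\gamma+\epsilon)\log W}{(1-2\epsilon)L},\qquad s_0=t+\frac1L.$$
Set all the counts and averages below to zero from the first $l\ge l_0$ at which $\mathcal G_l$ fails. By (8), w.h.p. this never happens.

Lemma A.4 gives $\mathbb E\psi_{l+1}(t)\le\exp(-t/2+Cl^{-1.8})\,\mathbb E\psi_l(t)$. At layer $\lfloor\epsilon L\rfloor$ we have $\psi_l(t)\le W^{o(1)}/L$. For $s\ge s_0$, let $N_l$ count the neurons with $\Delta_k^{(l)}>s$. Since $N_l\le WL\psi_l(t)$,
$$\mathbb EN_l\le W^{\gamma-\epsilon+o(1)}\qquad\text{for }l\ge(1-\epsilon)L.\tag{9}$$

Suppose $\max_k\Delta_k\le2s$ at such a layer, and hence at all later layers. By (4), $N_{l+1}$ is conditionally dominated by a binomial variable with $W$ trials and mean $\mu=(1+l^{-1.8})N_l$. The product of the factors $1+l^{-1.8}$ is at most 2. By (9) and the maximal inequality for nonnegative supermartingales, $N_l$ ever exceeds $\hat N=W^{\gamma-\epsilon/2}$ with probability at most $W^{-\epsilon/2+o(1)}$.

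For $u\ge0$ we have $\sqrt u\le1+\frac{u-1}2-\frac{(u-1)^2}8+\frac{(u-1)^3}{16}$. Apply this to the binomial variable divided by $\mu$. While $1\le N_l\le\hat N$, it gives
$$\mathbb E\big[\sqrt{N_{l+1}}\mid\mathcal F_l\big]\le\sqrt\mu-\frac1{32\sqrt\mu}.$$
By optional stopping, the expected time to leave $[1,\hat N]$ is $O(\hat N)$. So after any $W^{\gamma-o(1)}$ further layers we have $N_l=0$, except with probability $W^{-\epsilon/2+o(1)}$. That is, the bound $2s$ has improved to $s$.

At layer $\lceil(1-\epsilon)L\rceil$, the event $\mathcal G_l$ gives $\max_k\Delta_k\le2^Is_0$ with $I=O(\log\log W)$. Divide the remaining layers into $I$ nearly equal blocks, and halve the bound once per block. W.h.p. $\kappa\|\mathbf D^{(L)}\|_\infty\le s_0$. Let $\epsilon\to0$. ∎

### A.4 Proof of Theorem 4.3

Write $\Psi_l(t)=\mathbb E\psi_l(t)=\mathbb E(\Delta_1^{(l)}-t)_+$.

**Lemma A.7.** *For $l>m\ge l_0$, we have $\Psi_l(t)\le\psi^*_{l-m}(t)+O(m^{-1.7})$ uniformly in $t$. For $l\ge2l_0$, we have $\mathbb E(\Delta_1^{(l)})^3=O(l^{-3})$.*

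*Proof.* The neurons are conditionally i.i.d., so $\mathbb EQ_l(t)=\mathbb EH_1H_2\ge\Psi_l(t)^2$. Also $\Psi_l(t)(t+\Psi_l(t))^2=O(\mathbb E\omega_l^3)$. By (6)–(8),
$$\Psi_{l+1}(t)\le T_t(\Psi_l(t))+O(l^{-2.7}).$$
Iterating proves the first claim, since $T_t$ is increasing and 1-Lipschitz.

For the second claim, use $\mathbb E(\Delta_1^{(l)})^3=6\int_0^\infty t\Psi_l(t)\,dt$. Taking $m=\lfloor l/2\rfloor$, the range $t\le l^{-0.9}$ contributes $O(l^{-3}+l^{-3.5})$. The remaining range is negligible by (8). ∎

**Lemma A.8.** *If $m/l_1\to\infty$, then $\mathbb P(\Delta_1^{(m)}\le\theta/m)\le\theta+o(1)$ for every fixed $\theta>0$.*

*Proof.* Define
$$\chi_l(s)=\frac1W\sum_k\Big(1-\frac{\Delta_k^{(l)}}s\Big)_+=1-\frac{\psi_l(0)-\psi_l(s)}s.$$
This lies in $[0,1]$ and is non-decreasing in $s$. The quantity $Q_l(s)+2s\psi_l(s)+s^2$ is the average of $\max(\Delta_j,s)\max(\Delta_k,s)$ over $j\ne k$, so it is at least $Q_l(0)$. Thus (6) gives
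$$\mathbb E\chi_{l+1}(s)\le\mathbb E\chi_l(s)+s/4+O(l^{-2.7}/s).$$
Apply this with the non-increasing sequence $s_l=\max(2\theta/m,\,l^{-1.2})$, and sum from $l_1$:
$$\mathbb E\chi_m(s_m)\le\mathbb E\chi_{l_1}(s_{l_1})+\theta/2+o(1).$$

For fixed $\eta>0$, Lemma A.6 gives $\chi_{l_1}(\eta/l_1)\to\coth(\eta/4)-4/\eta$ in probability. This limit tends to zero with $\eta$. Since $s_{l_1}=o(1/l_1)$, we get $\mathbb E\chi_{l_1}(s_{l_1})\to0$. Finally, $\mathbb P(\Delta_1^{(m)}\le\theta/m)\le2\,\mathbb E\chi_m(s_m)$. ∎

We have $U_k=(1+o(1))L\Delta_k^{(L)}/2$. Lemma A.7 with $m=\lfloor\epsilon L\rfloor$ and $\epsilon\to0$ gives $\mathbb EU_1\le2+o(1)$. Integrating Lemma A.8 over $\theta\in(0,1)$ gives $\mathbb EU_1\ge1/4-o(1)$.

For both remaining parts, fix $\theta\ge0$ and a small $\epsilon>0$, and let $m=\lfloor\epsilon L\rfloor$.

*Proof of (a).* Put $t=\theta/L$ and $u_l=\psi_l(t)-T_t^{l-m}(\psi_m(t))$. By (6) and (7),
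$$u_{l+1}=\lambda_lu_l+e_l+\zeta_l,\qquad u_m=0.$$
Here $\lambda_l\in[0,1]$ and $e_l$ are $\mathcal F_l$-measurable, and $\zeta_l$ is a martingale difference. By (8) and Lemma A.7,
$$\mathbb E|e_l|=O\big(l^{-2.7}+W^{-1}l^{-2}\big),\qquad\mathbb E\zeta_l^2=O(W^{-1}l^{-2}).$$
Split $u_l$ into the parts driven by $e_l$ and by $\zeta_l$. Bound the first in $L^1$ and the second in $L^2$. Since $L=o(W)$,
$$\mathbb E|u_L|=O\big(m^{-1.7}+(Wm)^{-1/2}\big)=o(1/L).$$

By Lemma A.8 and Markov's inequality, with probability at least $1-2\sqrt\epsilon-o(1)$, half of the neurons in layer $m$ have $\Delta_k^{(m)}>\sqrt\epsilon/m$. In that case $L\psi_m(t)\ge(\epsilon^{-1/2}-\theta)/2$. Substitute this into (7), let $W\to\infty$, and then let $\epsilon\to0$. We obtain
$$L\psi_L(\theta/L)\to\frac{2\theta}{e^{\theta/2}-1}\quad\text{in probability}.$$
Equivalently, $W^{-1}\sum_k(U_k-v)_+\to2v/(e^v-1)$ for each $v\ge0$. On the other hand,
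$$\mathbb E(|\xi_1+\xi_2|-v)_+=2\int_{\mathbb R}\frac{ds}{(1+e^s)(1+e^{v-s})}=\frac{2v}{e^v-1}.$$
Convergence of these convex functions implies convergence of their derivatives, which are minus the tail probabilities. Lemma A.7 gives uniform integrability, so the mean converges too. ∎

*Proof of (b).* We first show that the magnitudes become equal. Integrating (6) over $0\le t\le\omega_l$ gives
$$\mathbb E\big[(\Delta_1^{(l+1)})^2\mid\mathcal F_l\big]\le\frac1W\sum_k(\Delta_k^{(l)})^2+O(\omega_l^4).$$
At $t=0$, equation (6) and $Q_l\le\psi_l^2$ give
$$\mathbb E\big[\Delta_1^{(l+1)}\mid\mathcal F_l\big]^2\ge\psi_l(0)^2-\tfrac12\psi_l(0)^3-O(\omega_l^4).$$
The expected empirical variance of $W$ i.i.d. samples is $1-1/W$ times their variance. So (8) and Lemma A.7 yield
$$\mathbb EV_{l+1}(0)\le(1-1/W)\,\mathbb EV_l(0)+O(l^{-3}).$$
Iterating from $\lfloor l/2\rfloor$ gives $\mathbb EV_l(0)=O(W/l^3)=o(L^{-2})$, uniformly for $m\le l\le L$. This proves the claim about the empirical variance.

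Since $V_l(t)\le V_l(0)$, we now have $\mathbb EQ_l(t)=\mathbb EH_1^2+o(L^{-2})$. Put $\tau_l(s)=\mathbb P(\Delta_1^{(l)}>s)$. Taking expectations in (6) gives, uniformly in $t$ and $m\le l<L$,
$$\int_t^\infty\tau_{l+1}(s)\,ds=\int_t^\infty\Big(1-\frac s2\Big)\tau_l(s)\,ds+o(L^{-2})=\int_t^\infty e^{-s/2}\tau_l(s)\,ds+o(L^{-2}).$$
The second step uses the third moment bound.

Thus every tail integral of $\tau_{l+1}(s)-e^{-s/2}\tau_l(s)$ is $o(L^{-2})$. By integration by parts, inserting the monotone weight $e^{-s(L-l-1)/2}$ at most doubles this bound. Summing over $l$ telescopes to
$$L\Psi_L(\theta/L)=\int_\theta^\infty e^{-u(1-m/L)/2}\,\tau_m(u/L)\,du+o(1).$$
Lemma A.8 gives $1-\epsilon u-o(1)\le\tau_m(u/L)\le1$. Letting $W\to\infty$ and then $\epsilon\to0$ shows that $L\Psi_L(\theta/L)\to2e^{-\theta/2}$. Hence $\mathbb E(U_1-v)_+\to e^{-v}$ for all $v\ge0$, which gives both the exponential law and the mean. ∎

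### A.5 Proof of Theorem 5.1

*Proof of (a).* Suppose all off-diagonal weights of neuron $k$ in layers $2,\dots,L$ have absolute value at most $c-2\rho_0$. Then the diagonal coordinate always attains the maximum, and the mean shift subtracts $c$. So $z_k^{(L)}=z_k^{(1)}$ on the batch. This event has probability at least $1-WLe^{-(c-2\rho_0)^2/2}=1-o(1)$.

For each pair, $|D_k^{(1)}|=\|\mathbf x-\mathbf x'\|_\infty$ with a fixed positive probability. Indeed, it suffices that the weight on a coordinate of largest difference is large and the other weights are bounded. These events are independent across $k$ and independent of the later layers. So w.h.p. some neuron carries the full distance of each pair to layer $L$. ∎

*Proof of (b).* Since $n=2$, we have $\mathbf a=-\mathbf a'=\mathbf D/2$. Fix $t>0$ and suppose $\|\mathbf D\|_\infty\le3t/2$. Then $|a_j|-t\le-s$ for all $j$, where $s=t/4$.

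Charge each new neuron with $|D'_k|>t$ to the coordinate $j$ that attains its maximum at the input with the larger output. As in Lemma A.1, $|D_j|>t$. Fix such a $j$, and let $Z=\max_{k\ne j}|a_k-w_k|$ for Gaussian $\mathbf w$. The law of $Z$ is unchanged if $\mathbf a$ is replaced by $-\mathbf a$.

Neuron $j$ can be charged to itself only if $D'_j$ has the sign of $D_j$. This happens with probability at most $\mathbb P(Z<c)$.

For $k\ne j$, put $S=\max_{i\ne j,k}|a_i-w_i|$ and $\mu=\max(c,S)$. Considering both signs of $D'_k$, the probability that $k$ is charged to $j$ is at most
$$\mathbb E\sum_\pm\bar\Phi\big(s+\max(c\pm a_k,S)\big)\le e^{-s^2/2}\,\mathbb E\sum_\pm\bar\Phi(\mu\pm a_k)=e^{-s^2/2}\,\mathbb P(|a_k-w_k|>\mu).$$
The inequality uses $\bar\Phi(y+s)\le e^{-s^2/2}\bar\Phi(y)$ for $y\ge0$, followed by monotonicity when $S\le c$ and by (G1) when $S>c$. As $k$ varies, the events on the right partition $\{Z>c\}$ up to a null set.

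The expected charge to $j$ is therefore at most
$$1-(1-e^{-s^2/2})\,\mathbb P(Z>c)\le1-(1-e^{-s^2/2})\,p,\qquad p=1-F(c)^{W-1},$$
again by (G1). So w.h.p. no difference exceeds $t$ after $O(p^{-1}\log W)$ layers.

The assumption on $c$ gives $1-F(c)\ge(WL)^{-(1-\epsilon)}$ for large $W$. Hence $Lp\ge\frac14\min(L,(WL)^\epsilon)$, and $Lp/\log W\to\infty$. Starting from the bound $\rho_0$, we can thus reduce the bound on $\|\mathbf D\|_\infty$ by the factor $2/3$ any fixed number of times. ∎
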